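\documentclass[english]{article}
\usepackage{geometry}
\usepackage{mathrsfs,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{prop}{Proposition}[section]
\newcommand{\Osc}{\mathrm{Osc}}

\begin{document}

\begin{center}
{\Large \textbf{A Short Proof of Time-Uniform Convergence\\ for the Alive Particle Filter}}

\vspace{0.4cm}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
The alive particle filter approximates a Feynman-Kac model with indicator potentials by simulating, at each time, until $N$ particles survive. Jasra et al.~(2013) showed that under a mixing condition its $\mathbb{L}_p$ error, $p\leq 4$, is of order $N^{-1/2}$ uniformly in time. We give a short proof of this theorem, which quotes only Hoeffding's inequality. Jensen's inequality removes the random sample size. A one-step induction, applied to all reweightings of the predictor at once, replaces the stability theory of Feynman-Kac semigroups. The resulting bound is explicit, holds for every $p\geq1$ and does not involve the survival probabilities. We also give a short proof of the central limit theorem, correcting its variance, and treat the normalizing constant.
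\\
\textbf{Key Words:} Particle Filters, Feynman-Kac Formulae, Inverse Sampling, Time-Uniform Bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

Let $\{X_n\}_{n\geq 0}$ be a Markov chain on measurable spaces $\{\mathsf{E}_n\}_{n\geq0}$, started at a fixed point $x_0$, with transition kernels $\{M_n\}_{n\geq1}$. Let $G_n=\mathbb{I}_{\mathsf{B}_n}$ for measurable sets $\mathsf{B}_n\subseteq\mathsf{E}_n$. For bounded measurable $\varphi$, written $\varphi\in\mathcal{B}_b(\mathsf{E}_n)$, put
$$
\gamma_n(\varphi):=\mathbb{E}_{x_0}\Big[\varphi(X_n)\prod_{q=1}^{n-1}G_q(X_q)\Big],\qquad \eta_n(\varphi):=\frac{\gamma_n(\varphi)}{\gamma_n(1)}.
$$
The predictor $\eta_n$ is thus the law of $X_n$ given survival up to time $n-1$. Such laws arise in rare-event simulation and in approximate Bayesian computation (ABC).

A particle filter of fixed size may lose all of its particles in one step. Le Gland \& Oudjane (2004, 2006) prevent this by sampling until a prescribed number survive. The alive particle filter of Jasra et al.~(2013) does the same but discards the last draw, which makes the estimate of $\gamma_n(1)$ unbiased; see also Amrein \& K\"unsch (2011). Our references to its analysis are to the arXiv text, and we have not compared this with the journal version, Del Moral et al.~(2015). We prove:
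\begin{enumerate}
\item The time-uniform $\mathbb{L}_p$ bound of Jasra et al.~(2013, Theorem 3.1), under weaker hypotheses and for every $p\geq1$.
\item Their central limit theorem (CLT), with no mixing hypothesis and with a corrected variance.
\item Unbiasedness of the estimate of $\gamma_n(\varphi)$, and a relative variance bound for that of $\gamma_n(1)$.
\end{enumerate}

Our main subject is the proof of 1. The original argument has two parts. The error made in one step is bounded by separating surviving from killed particles and using Marcinkiewicz-Zygmund inequalities and fourth moments of geometric variables. These errors are then propagated as in Del Moral (2004, Theorem 7.4.4), through a telescoping sum over the nonlinear semigroup and estimates of its Dobrushin coefficients. That route goes back to Del Moral \& Guionnet (2001) and remains the usual one; see Karjalainen et al.~(2023) and Del Moral \& Gerber (2026, Section 1.4).

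We replace both parts. First, the average of the random number of particles is a conditional expectation of the average of the first $N-1$, so its centered moments are no larger. The symmetry behind this is classical in sequential estimation (Blackwell 1947; Pathak 1976), and Sherlock et al.~(2026) use it to prove unbiasedness for a generalization of the alive filter. Second, we argue by induction on time. The familiar induction over test functions $\varphi$ (e.g.~Law et al.~2015) loses a constant factor at each reweighting, and so gives a bound that grows exponentially. We induct instead over all ratios $\eta_n(w\varphi)/\eta_n(w)$ with $w\geq0$. Reweighting then costs nothing, as it only changes $w$, while mutation contracts the error. This is the principle behind Hilbert's projective metric (Birkhoff 1957), used in filtering by Atar \& Zeitouni (1997) and Le Gland \& Oudjane (2004). Here the supremum over $w$ and $\varphi$ stays outside the expectation, so that the sampling error fits into the same induction. We do not know of an earlier proof arranged in this way.

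Section \ref{sec:algo} recalls an example and the algorithm. Section \ref{sec:theory} contains the results and their proofs, and Section \ref{sec:summ} concludes. Two lemmas on i.i.d.~sequences are proved in the appendix. The proof of 1.~consists of Section \ref{sec:pred} and Appendix \ref{app:pred}.

\section{Motivating Example and Algorithm}\label{sec:algo}

\subsection{Motivating Example}\label{sec:ex}

Consider a hidden Markov model with transition density $f(z'|z)$, observation density $g(u|z)$ and data $y_1,y_2,\dots$. Its ABC approximation with tolerance $\epsilon>0$ (Jasra et al.~2012) attaches a simulated observation $u$ to the hidden state $z$, and keeps the pair if $u$ is near the data:
$$
M_n((z,u),d(z',u'))=f(z'|z)g(u'|z')\,dz'du',\qquad \mathsf{B}_n=\{(z,u):|u-y_n|<\epsilon\}.
$$
The survival probabilities vanish as $\epsilon\to0$, so it is useful to have error bounds that do not depend on them.

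\subsection{Alive Filter}\label{sec:alive}

Fix $N\geq2$ and set $\mu_1:=\eta_1=M_1(x_0,\cdot)$. For $n=1,2,\dots$ the algorithm proceeds as follows.
\begin{enumerate}
\item Given the past, draw $X_n^1,X_n^2,\dots$ i.i.d.~from $\mu_n$. Let $T_n$ be the index of the $N$th draw that lies in $\mathsf{B}_n$.
\item Form the empirical measures of the draws before $T_n$, and of the $N-1$ survivors among them:
$$
\eta_n^{T_n}(\varphi):=\frac{1}{T_n-1}\sum_{j<T_n}\varphi(X_n^j),\qquad
\hat\eta_n^{N}(\varphi):=\frac{1}{N-1}\sum_{j<T_n}G_n(X_n^j)\varphi(X_n^j).
$$
\item Set $\mu_{n+1}:=\hat\eta_n^NM_{n+1}$. That is, a draw at time $n+1$ is made by choosing one of these survivors uniformly and moving it with $M_{n+1}$.
\end{enumerate}
This is Algorithm 1 of Jasra et al.~(2013), where $\mu_n$ is written $\Phi_n(\eta_{n-1}^{T_{n-1}})$. We write $\mathscr{F}_n$ for the $\sigma$-field generated by the algorithm up to time $n$, with $\mathscr{F}_0$ trivial. The measure $\mu_n$ is $\mathscr{F}_{n-1}$-measurable.

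\section{Theoretical Results}\label{sec:theory}

\subsection{Assumptions and Notations}\label{sec:assump}

Throughout, $M_n(x,\mathsf{B}_n)>0$ for all $n\geq1$ and $x\in\mathsf{E}_{n-1}$. Hence $\eta_n(G_n)>0$ and $\mu_n(G_n)>0$, and every $T_n$ is almost surely finite. The time-uniform bound uses one further assumption:
\begin{itemize}
\item[($M$)] There is a $\delta\in(0,1)$ such that $M_n(x,\cdot)\geq\delta M_n(y,\cdot)$ for all $n\geq2$ and $x,y\in\mathsf{E}_{n-1}$.
\end{itemize}
Both are implied by condition ($M_1$) of Jasra et al.~(2013), which in addition requires $M_n(x,\mathsf{B}_n)$ and $M_n(x,\mathsf{B}_n^c)$ to be uniformly bounded below by some $c>0$.

We write $\Osc(\varphi)=\sup\varphi-\inf\varphi$ and $\|Z\|_p=\mathbb{E}[|Z|^p]^{1/p}$. A \emph{weight} is a bounded measurable function $w\geq0$. For a probability measure $\nu$ with $\nu(w)>0$, the reweighted measure is
$$
\nu(\varphi\,|\,w):=\frac{\nu(w\varphi)}{\nu(w)}.
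$$
In this notation $\eta_{n+1}=\eta_n(\cdot\,|\,G_n)M_{n+1}$. In Sections \ref{sec:clt} and \ref{sec:nc} only, we use $Q_n(x,dy)=G_{n-1}(x)M_n(x,dy)$ and $Q_{q,n}=Q_{q+1}\cdots Q_n$, with $Q_{n,n}$ the identity.

If $\xi^1,\dots,\xi^k$ are i.i.d.~from $\nu$, then Hoeffding's (1963) inequality bounds the probability that $|k^{-1}\sum_j\varphi(\xi^j)-\nu(\varphi)|\geq t$ by $2\exp\{-2kt^2/\Osc(\varphi)^2\}$. Integrating against $pt^{p-1}dt$ gives, for $p\geq1$,
\begin{equation}\label{eq:hoeff}
\Big\|\frac1k\sum_{j=1}^k\varphi(\xi^j)-\nu(\varphi)\Big\|_p\leq\frac{b_p\,\Osc(\varphi)}{\sqrt k},\qquad b_p:=\frac{(2\Gamma(1+p/2))^{1/p}}{\sqrt2}.
\end{equation}

\subsection{Predictor}\label{sec:pred}

The random sample size enters only through Lemma \ref{lem:inv} in Appendix \ref{app:pred}. Conditionally on $\mathscr{F}_{n-1}$, that lemma says that the $N-1$ survivors are i.i.d.~from $\mu_n(\cdot\,|\,G_n)$, and that $\eta_n^{T_n}(\varphi)$ satisfies \eqref{eq:hoeff} with $\nu=\mu_n$ and $k=N-1$.

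\begin{theorem}\label{theo:main}
Assume ($M$). For all $p\geq1$, $n\geq1$, $N\geq2$ and $\varphi\in\mathcal{B}_b(\mathsf{E}_n)$,
$$
\|\eta_n^{T_n}(\varphi)-\eta_n(\varphi)\|_p\leq\frac{b_p\,\Osc(\varphi)}{\delta^3\sqrt{N-1}}.
$$
\end{theorem}

Since $\Osc(\varphi)\leq2\|\varphi\|_\infty$, this contains Theorem 3.1 of Jasra et al.~(2013), with $C_p=2b_p/\delta^3$.

\begin{proof}
Put $\varepsilon=b_p/\sqrt{N-1}$. We claim that for every $n$, every $\varphi\in\mathcal{B}_b(\mathsf{E}_n)$ and every weight $w$ with $\eta_n(w)>0$, we have $\mu_n(w)>0$ and
\begin{equation}\label{eq:claim}
\|\mu_n(\varphi\,|\,w)-\eta_n(\varphi\,|\,w)\|_p\leq(\delta^{-3}-\delta^{-1})\,\varepsilon\,\Osc(\varphi).
\end{equation}
The theorem follows from the case $w=1$, because $\|\eta_n^{T_n}(\varphi)-\mu_n(\varphi)\|_p\leq\varepsilon\,\Osc(\varphi)$ by Lemma \ref{lem:inv}(ii).

The claim holds for $n=1$, since $\mu_1=\eta_1$. Assume it at time $n$, and take $\varphi$ and $w$ at time $n+1$. Define the non-random functions
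$$
h:=M_{n+1}(w),\qquad\psi:=\frac{M_{n+1}(w\varphi)}{M_{n+1}(w)}.
$$
As $\eta_{n+1}(w)>0$, the function $h$ is not identically zero, and we may scale $w$ so that $\sup h=1$. Then ($M$) gives $\delta\leq h\leq1$. In particular $\psi$ is well defined and $\mu_{n+1}(w)=\hat\eta_n^N(h)>0$.

We have $\psi(x)=P_x(\varphi)$ for the probability measure $P_x(dz)=M_{n+1}(x,dz)w(z)/h(x)$. Applying ($M$) to the numerator and to the denominator shows that $P_x\geq\delta^2P_y$. So, for a fixed $y$, the number $\psi(x)-\delta^2\psi(y)$ is the integral of $\varphi$ against a positive measure of mass $1-\delta^2$, whatever $x$ is. Therefore
\begin{equation}\label{eq:contr}
\Osc(\psi)\leq(1-\delta^2)\,\Osc(\varphi).
\end{equation}

By the definitions, $\mu_{n+1}(\varphi\,|\,w)=\hat\eta_n^N(\psi\,|\,h)$ and $\eta_{n+1}(\varphi\,|\,w)=\eta_n(\psi\,|\,G_nh)$. Setting $\rho:=\mu_n(\psi\,|\,G_nh)$, we obtain
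\begin{equation}\label{eq:split}
\mu_{n+1}(\varphi\,|\,w)-\eta_{n+1}(\varphi\,|\,w)=\frac{\hat\eta_n^N(h(\psi-\rho))}{\hat\eta_n^N(h)}+\big[\mu_n(\psi\,|\,G_nh)-\eta_n(\psi\,|\,G_nh)\big].
\end{equation}
Given $\mathscr{F}_{n-1}$, the function $h(\psi-\rho)$ is fixed and has mean zero under $\mu_n(\cdot\,|\,G_n)$. Its values lie in $[\inf\psi-\rho,\sup\psi-\rho]$, because this interval contains $0$ and $0\leq h\leq1$. Also $\hat\eta_n^N(h)\geq\delta$. By Lemma \ref{lem:inv}(i) and \eqref{eq:hoeff}, the fraction in \eqref{eq:split} therefore has $\mathbb{L}_p$ norm at most $\delta^{-1}\varepsilon\,\Osc(\psi)$. By the induction hypothesis with the weight $G_nh$, the bracket has norm at most $(\delta^{-3}-\delta^{-1})\varepsilon\,\Osc(\psi)$. The two bounds add up to $\delta^{-3}\varepsilon\,\Osc(\psi)$, and \eqref{eq:contr} turns this into \eqref{eq:claim} at time $n+1$.
\end{proof}

\begin{rem}
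Taking $w=G_n$ in \eqref{eq:claim}, and using Lemma \ref{lem:inv}(i) in place of (ii), gives the same bound for the filter error $\hat\eta_n^N(\varphi)-\eta_n(\varphi\,|\,G_n)$. In Section \ref{sec:ex}, ($M$) holds whenever $f(z'|z)\geq\delta f(z'|\tilde z)$ for all $z,\tilde z,z'$. Both bounds are then uniform in the tolerance and in the data. Small survival probabilities affect the cost, $\mathbb{E}[T_n|\mathscr{F}_{n-1}]=N/\mu_n(G_n)$, but not the error bound.
\end{rem}

\subsection{Central Limit Theorem}\label{sec:clt}

We use the usual induction for particle CLTs (Del Moral 2004, Chapter 9), with the one-step limit supplied by Lemma \ref{lem:blocks} in Appendix \ref{app:clt}. Limits are as $N\to\infty$, with the systems for different $N$ realized on one probability space. Write $a_n=\eta_n(G_n)$ and $\varphi_n=\varphi-\eta_n(\varphi)$. Assumption ($M$) is not needed.

\begin{theorem}\label{theo:clt}
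For all $n\geq1$ and $\varphi\in\mathcal{B}_b(\mathsf{E}_n)$,
$$
\sqrt{T_n-1}\,[\eta_n^{T_n}-\eta_n](\varphi)\Rightarrow\mathcal{N}(0,\sigma_n^2(\varphi)),
$$
where $\sigma_1^2(\varphi)=\eta_1(\varphi_1^2)$ and
\begin{equation}\label{eq:var}
\sigma_n^2(\varphi)=\eta_n(\varphi_n^2)+\frac{\sigma_{n-1}^2(Q_n(\varphi_n))}{a_{n-1}a_n},\qquad n\geq2.
\end{equation}
\end{theorem}

\begin{proof}
It suffices to show, by induction on $n$, that $T_n/N\to1/a_n$ in probability and that
$$
W_n(\varphi):=\sqrt N\,[\eta_n^{T_n}-\eta_n](\varphi)\Rightarrow\mathcal{N}(0,a_n\sigma_n^2(\varphi))
$$
for every $\varphi$. We have $W_n(\varphi)=\frac{N}{T_n-1}A_N+B_N$, where
$$
A_N:=\frac1{\sqrt N}\sum_{j<T_n}[\varphi(X_n^j)-\mu_n(\varphi)],\qquad B_N:=\sqrt N\,[\mu_n-\eta_n](\varphi).
$$
If $n=1$ then $B_N=0$. If $n\geq2$ then $\eta_{n-1}(Q_n(\varphi_n))=0$, so the induction hypothesis gives
$$
B_N=\frac{T_{n-1}-1}{N-1}\,W_{n-1}(Q_n(\varphi_n))\Rightarrow\mathcal{N}\big(0,\sigma_{n-1}^2(Q_n(\varphi_n))/a_{n-1}\big).
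$$
In either case $\mu_n(\varphi)\to\eta_n(\varphi)$ in probability. As $\varphi$ was arbitrary, the same holds for $\varphi^2$ and $G_n$. Every subsequence has a further subsequence along which these three limits hold almost surely, and along it Lemma \ref{lem:blocks} applies conditionally on $\mathscr{F}_{n-1}$. Hence, in probability,
$$
T_n/N\to1/a_n,\qquad\mathbb{E}[e^{\mathrm{i}tA_N}|\mathscr{F}_{n-1}]\to\exp\{-t^2\eta_n(\varphi_n^2)/(2a_n)\}.
$$
Since $B_N$ is $\mathscr{F}_{n-1}$-measurable, bounded convergence shows that the joint characteristic function of $(A_N,B_N)$ tends to that of two independent centered normal variables. By Slutsky's theorem, $W_n(\varphi)$ has a centered normal limit whose variance is $a_n\eta_n(\varphi_n^2)$ plus that of the limit of $B_N$. This is $a_n\sigma_n^2(\varphi)$.
\end{proof}

\begin{rem}
Theorem 3.2 of Jasra et al.~(2013) has $a_n\eta_n(\varphi_n^2)$ in place of $\eta_n(\varphi_n^2)$, both in \eqref{eq:var} and for $n=1$. That statement cannot hold. For $n=1$, $\varphi=G_1$ and $a_1\in(0,1)$, the quantity in the theorem equals
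$$
\frac{N-1-a_1(T_1-1)}{\sqrt{T_1-1}}.
$$
Here $T_1$ is a sum of $N$ i.i.d.~geometric variables of mean $1/a_1$ and variance $(1-a_1)/a_1^2$. The ordinary CLT gives the limiting variance $a_1(1-a_1)$, as in Theorem \ref{theo:clt}, and not $a_1^2(1-a_1)$. The discrepancy comes from their Lemma B.1, in which a sum of about $N/a_n$ terms is replaced by a sum of $N-1$ terms.
\end{rem}

\subsection{Normalizing Constant}\label{sec:nc}

The estimate of $\gamma_n(\varphi)$ is $\gamma_n^{T_n}(\varphi):=\eta_n^{T_n}(\varphi)\prod_{q=1}^{n-1}\frac{N-1}{T_q-1}$. Its total mass is $\mathscr{F}_{n-1}$-measurable, and step 3 of the algorithm gives
\begin{equation}\label{eq:lin}
\gamma_n^{T_n}(1)\,\mu_n(\varphi)=\gamma_{n-1}^{T_{n-1}}(Q_n(\varphi)),\qquad n\geq2.
\end{equation}

\subsubsection{Unbiasedness}

The next result is Proposition 3.1 of Jasra et al.~(2013). The argument by symmetry is that of Sherlock et al.~(2026).

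\begin{prop}\label{prop:unb}
For all $n\geq1$, $N\geq2$ and $\varphi\in\mathcal{B}_b(\mathsf{E}_n)$, we have $\mathbb{E}[\gamma_n^{T_n}(\varphi)]=\gamma_n(\varphi)$.
\end{prop}

\begin{proof}
Lemma \ref{lem:inv}(ii) gives $\mathbb{E}[\gamma_n^{T_n}(\varphi)|\mathscr{F}_{n-1}]=\gamma_n^{T_n}(1)\mu_n(\varphi)$. This settles $n=1$. For $n\geq2$, use \eqref{eq:lin}, $\gamma_n=\gamma_{n-1}Q_n$ and induction.
\end{proof}

\subsubsection{Non-Asymptotic Variance}

For $q<n$, the function $h_q:=Q_{q,n}(1)$ is positive on $\mathsf{B}_q$ and zero elsewhere. Let $r_{q,n}:=\sup_{x,y\in\mathsf{B}_q}h_q(x)/h_q(y)$. Under ($M$) we have $r_{q,n}\leq1/\delta$, so the bound below stays bounded when $N$ is proportional to $n$. The factorization in its proof, and the estimate of the first factor, appear in Sherlock et al.~(2026, Section 3).

\begin{prop}
For all $n\geq2$ and $N\geq3$,
$$
\mathbb{E}\Big[\Big(\frac{\gamma_n^{T_n}(1)}{\gamma_n(1)}-1\Big)^2\Big]\leq\prod_{q=1}^{n-1}\Big(1+\frac{r_{q,n}}{N-2}\Big)-1.
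$$
\end{prop}

\begin{proof}
Put $Z_0=\gamma_n(1)$ and $Z_q=\gamma_q^{T_q}(h_q)$, so that $Z_{n-1}=\gamma_n^{T_n}(1)$. By \eqref{eq:lin}, or directly if $q=1$,
$$
\frac{Z_q}{Z_{q-1}}=\frac{\eta_q^{T_q}(h_q)}{\mu_q(h_q)}=\frac{N-1}{(T_q-1)\mu_q(G_q)}\cdot\frac{\hat\eta_q^N(h_q)}{\mu_q(h_q\,|\,G_q)}.
$$
Condition on $\mathscr{F}_{q-1}$. The two factors are independent by Lemma \ref{lem:inv}(i). Given $T_q$, the positions of the $N-1$ survivors form a uniformly random subset of $\{1,\dots,T_q-1\}$. The probability $\mu_q(G_q)^2$ that the first two draws both survive is therefore the mean of
$$
\frac{(N-1)(N-2)}{(T_q-1)(T_q-2)}\geq\frac{N-2}{N-1}\Big(\frac{N-1}{T_q-1}\Big)^2 .
$$
So the first factor has second moment at most $(N-1)/(N-2)$. The second factor is an average of $N-1$ i.i.d.~variables with mean one and values in $[0,r_{q,n}]$, so its second moment is at most $(N-2+r_{q,n})/(N-1)$. Thus $\mathbb{E}[Z_q^2]\leq(1+r_{q,n}/(N-2))\mathbb{E}[Z_{q-1}^2]$. Iterate, and apply Proposition \ref{prop:unb}.
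\end{proof}

\section{Summary}\label{sec:summ}

Time-uniform convergence of the alive filter follows from a symmetry of inverse sampling and the one-step identity \eqref{eq:split}. No moments of $T_n$, semigroup estimates or uniform bounds on the survival probabilities are required. The mixing condition ($M$) is still strong, and typically fails on non-compact spaces. It would be of interest to know whether an induction over a restricted class of weights can reach such models.

\appendix

\section{Technical Result for the Predictor}\label{app:pred}

Let $X^1,X^2,\dots$ be i.i.d.~with law $\nu$, let $\nu(B)>0$ and $N\geq2$, and let $T$ be the index of the $N$th term that lies in $B$.

\begin{lem}\label{lem:inv}
(i) The first $N-1$ terms that lie in $B$ are i.i.d.~from $\nu(\cdot\,|\,\mathbb{I}_B)$ and independent of $T$.

(ii) For bounded measurable $\varphi$, let $S=\sum_{j<T}\varphi(X^j)$. Then
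\begin{equation}\label{eq:rb}
\frac{S}{T-1}=\mathbb{E}\Big[\frac1{N-1}\sum_{j=1}^{N-1}\varphi(X^j)\,\Big|\,T,S\Big].
\end{equation}
In particular, $S/(T-1)$ has mean $\nu(\varphi)$, and $\|S/(T-1)-\nu(\varphi)\|_p\leq b_p\,\Osc(\varphi)/\sqrt{N-1}$ for all $p\geq1$.
\end{lem}

\begin{proof}
(i) Condition on the sequence $\{\mathbb{I}_B(X^j)\}_{j\geq1}$, which determines $T$. The $X^j$ remain independent, and those in $B$ have law $\nu(\cdot\,|\,\mathbb{I}_B)$.

(ii) The event $\{T=t\}$ says that $X^t$ and exactly $N-1$ of $X^1,\dots,X^{t-1}$ lie in $B$. Permuting $X^1,\dots,X^{t-1}$ preserves this event, the value of $S$ on it, and the law of the sequence. On $\{T=t\}$, the variables $\mathbb{E}[\varphi(X^j)|T,S]$, $j<t$, are therefore equal. They sum to $S$, so each is $S/(t-1)$. Since $T\geq N$, this applies to every $j\leq N-1$, which gives \eqref{eq:rb}. The last assertions follow from the tower property, Jensen's inequality and \eqref{eq:hoeff}.
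\end{proof}

\section{Technical Result for the CLT}\label{app:clt}

We keep the setting of Appendix \ref{app:pred}, but allow $\nu$ to depend on $N$.

\begin{lem}\label{lem:blocks}
Let $\varphi$ be bounded and measurable, and put $f=\varphi-\nu(\varphi)$. Suppose that $\nu(B)\to a>0$ and $\nu(f^2)\to v$ as $N\to\infty$. Then $T/N\to1/a$ in probability, and $N^{-1/2}\sum_{j<T}f(X^j)\Rightarrow\mathcal{N}(0,v/a)$.
\end{lem}

\begin{proof}
Cutting after each term in $B$ divides $X^1,\dots,X^T$ into $N$ i.i.d.~blocks. Their lengths are geometric, with mean $1/\nu(B)$ and variance at most $1/\nu(B)^2$, so Chebyshev's inequality gives the first limit. The sum of $f$ over one block has characteristic function
$$
\chi(s)=\sum_{k\geq0}\nu(\mathbb{I}_{B^c}e^{\mathrm{i}sf})^k\,\nu(\mathbb{I}_Be^{\mathrm{i}sf})=1+\frac{\nu(e^{\mathrm{i}sf})-1}{1-\nu(\mathbb{I}_{B^c}e^{\mathrm{i}sf})}.
$$
Take $s=t/\sqrt N$. As $\nu(f)=0$ and $|f|\leq\Osc(\varphi)$, the numerator is $-t^2v/(2N)+o(1/N)$ and the denominator tends to $a$. Hence $\chi(t/\sqrt N)^N\to\exp\{-t^2v/(2a)\}$. Omitting the bounded term $f(X^T)$ does not change the limit.
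\end{proof}

\end{document}
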